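# A Sharp Threshold at Three Survey Variables for Private Linear Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

An aid program can be targeted by combining a small household survey with phone records that cover a whole population. Kohli and Blumenstock proposed that the holder of these records, who never sees the survey answers, release a noisy version of them. We ask whether any other one-message release, encrypted or not, can avoid the resulting loss of accuracy. When survey variables are independent linear functions of the records, with Gaussian coefficients and Gaussian errors, the answer changes at exactly three variables.

With three, every release can be inverted. An efficient attacker who also knows a random set of records, proportional in size to the survey, reconstructs the unsurveyed records with essentially the mean squared error of the program's own predictions. This holds for every dataset in the unit ball.

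With two, assuming one-way functions and records uniform on the sphere, some release permits nearly perfect targeting while an efficient attacker recovers little more than a $2/d$ fraction of a $d$-dimensional record. This release needs a polynomial but impractically large survey.

For spherical records and three variables, we also determine the exact high-dimensional tradeoff between accuracy and targeted differential privacy, when the survey is large compared with $d$ and small compared with the population.

## Introduction

During the COVID-19 pandemic, Togo selected recipients of emergency cash transfers by predicting their poverty from how they used their phones [2]. Programs of this kind join two sources of information. A network operator holds detailed features of millions of subscribers. A program official holds survey answers from a few thousand of them. The official needs a prediction for every subscriber, but has no need to see anyone's features.

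Kohli and Blumenstock [1] formalized this *targeting setting*. The operator sends one privatized dataset, and the official keeps the survey answers. They introduced targeted differential privacy (TDP), proved a necessary condition for accurate targeting under it, and measured how well a noise-adding algorithm resists particular attacks. They point out that the condition is not sufficient and that empirical attacks cannot certify safety. Their work leaves open whether the measured tradeoff belongs to the algorithm or to the setting.

There is reason to hope that it belongs to the algorithm. Genuine survey answers are correlated with features that the official has never seen, which makes them hard to forge. The operator might therefore encrypt the data so that the answers act as a key that opens the corresponding predictions and little else.

This paper determines when that is possible, for independent survey variables with Gaussian linear coefficients and Gaussian errors. There are three contributions. The first is an attack on *every* release, which uses three survey variables and the records of some randomly chosen unsurveyed people. The second is a release, based on one-way functions, which shows that two variables do not suffice for any efficient attack of this kind. The third is the exact asymptotic accuracy attainable under TDP for a spherical population. With three variables, that limit persists even against computationally bounded officials who know no surveyed record.

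## A threshold for private targeting

Each individual has a feature vector $X_j$ in the unit ball of $\mathbb R^d$. The survey covers $m$ people, and $n$ others need predictions. A survey variable records $\langle\theta,X_i\rangle$ plus an error of standard deviation $\sigma>0$, where $\theta$ is a standard Gaussian vector unknown to the operator. A release is anything that turns a column of survey answers into predictions and can be run repeatedly. It may be a noisy table, a ciphertext, an obfuscated program, or a server that keeps no memory of earlier requests. It may be tailored to the list of surveyed people.

The *targeting error* is the mean squared error in predicting $\langle\theta,X_j\rangle$. The *reconstruction error* is an attacker's mean squared error in estimating the whole vector $X_j$. For unit vectors, guessing zero gives error 1 in both cases.

Our first contribution (Theorem 1) shows that, with three survey variables,

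$$\text{reconstruction error}\ \le\ \text{targeting error}+5\eta$$

for any chosen $\eta\in(0,1]$. The attack runs the release polynomially many times and uses $O(m/(\sigma^2\eta^2))$ known records. Thus a release whose predictions capture 90% of the signal exposes almost 90% of a typical record, although the official holds only three variables and $d$ may be in the thousands. A version of the attack needs only yes-or-no eligibility decisions.

The attacker mixes the three survey columns using a unit vector $c\in\mathbb R^3$. Each mixture is distributed like a genuine survey variable, so the release must answer it accurately. The attacker then measures how each prediction responds to small changes in the answers. Any one such derivative may be worthless, since an error can be tiny and still oscillate rapidly. However, averaging over the sphere of mixtures damps an oscillation by exactly as much as differentiation amplifies it (Lemma 1). With two columns the mixtures form a circle, and the damping is too weak.

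Our second contribution (Theorem 2 and Corollary 1) shows that no other efficient attack can make up the difference. For records uniform on the sphere and $k\le2$ variables, we construct a release with targeting error at most $\eta$ and reconstruction error at least $1-k/d-\eta$. The guarantee holds even if the attacker knows every other unsurveyed record. Exact knowledge of the $k$ true scores and their coefficients would already give error $1-k/d$.

## The privacy–accuracy tradeoff above the threshold

TDP asks that records at distance at most $B$ be $(\epsilon,\delta)$-indistinguishable. Our third contribution (Theorem 3) finds its exact cost for a spherical population. Put $B=b/\sqrt d$ and let $d$, $m/d$ and $n/m$ tend to infinity. The least attainable targeting error tends to

$$\mathcal E^*=\min\Big\{\mathbb E\,\frac1{1+V^2}\ :\ \mathbb E\,H_\epsilon(bV)\le\delta\Big\},\qquad H_\epsilon(u)=\Phi\Big(\frac u2-\frac\epsilon u\Big)-e^\epsilon\,\Phi\Big(-\frac u2-\frac\epsilon u\Big).\tag{1}$$

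Here $\Phi$ is the normal distribution function, $H_\epsilon(0)=0$, $H_\epsilon(\infty)=1$, and the minimum is over random variables $V\in[0,\infty]$. It is attained by adding Gaussian noise to each record at a randomly drawn level. Against an official with three variables, encryption cannot improve on it.

**Example 1.** Take $\epsilon=1$ and $\delta=10^{-4}$, and suppose a program wants targeting error about $1/2$. Since $H_1(0.31)<10^{-4}$, the choice $V=1$ achieves this at $B=0.31/\sqrt d$. Conversely, $\mathbb E(1+V^2)^{-1}\le1/2$ forces $\mathbb P(V\ge1/2)\ge3/8$. Since $H_1(0.35)>3\times10^{-4}$, the goal is unattainable at $B=0.7/\sqrt d$ in the limit above. The necessary condition in [1], which concerns worst-case agreement of decisions, does not depend on $d$.

## Discussion

Within this model, the privacy attainable from one message depends on the official's questionnaire. With one or two variables, a release can largely be confined to its purpose. With three, any accurate release can be converted into general-purpose features. Household surveys ordinarily record many variables, so this supports the choice in [1] to rely on noise. To do better, a program must leave the model, for example by using an interactive protocol or a server that counts requests.

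The results have several limits. The attack needs noisy survey answers and Gaussian coefficient vectors, although the errors need not be Gaussian (Proposition 2). It also needs some outside knowledge: for a spherical population, a secret rotation preserves accuracy and hides the orientation of all directions orthogonal to the coefficient vectors. The known records supply this knowledge, and they are far less than the TDP adversary is granted. Finally, the two-variable release serves to locate the threshold. Its security error is inverse polynomial, and its survey size rules out practical use.

## Methods

### The targeting setting

**Preliminaries.** Let $I$ be the surveyed individuals and $O$ the others, with $|I|=m$ and $|O|=n$. The rows of $X$ lie in the unit ball of $\mathbb R^d$, and $X_I$ is the $m\times d$ matrix of surveyed rows. Unmarked norms are Euclidean.

**Definition 1.** A *release* consists of a randomized map $Z=A(X)$ and a randomized procedure $F(Z,y)\in\mathbb R^O$, defined for $y\in\mathbb R^I$. Both may depend on $I$ and $\sigma$. Calls to $F$ use independent coins and share no state. We write $F_j(y)$ for the prediction for $j$.

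**Definition 2.** A *survey variable* is $y=X_I\theta+\sigma\xi$, where $\sigma>0$ and $\theta\in\mathbb R^d$, $\xi\in\mathbb R^m$ are standard Gaussian vectors, independent of each other and of $(X,Z)$. Distinct variables use independent pairs $(\theta,\xi)$. The *targeting error* of a release and the *reconstruction error* of an estimate $\hat X$ are, respectively,

$$\frac1n\sum_{j\in O}\mathbb E\big(F_j(y)-\langle\theta,X_j\rangle\big)^2\qquad\text{and}\qquad\frac1n\sum_{j\in O}\mathbb E\|\hat X_j-X_j\|^2 .$$

**Definition 3** ([1]). The map $A$ satisfies $(B,\epsilon,\delta)$-*TDP* if $\mathbb P(A(X)\in E)\le e^\epsilon\,\mathbb P(A(X')\in E)+\delta$ for every event $E$, whenever $X'$ is obtained by moving one row of $X$ a distance at most $B$.

A population is *spherical* if its rows are independent and uniform on the unit sphere. We allow our algorithms exact real arithmetic and sampling.

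**Related work.** Jacobsen and Kohli [3] study private allocation by an administrator who already holds the features. Carlini et al. [4] prove distinguishing attacks on general encodings of training data, and note that their barriers do not exclude protection against reconstruction. Stadler et al. [5] show that useful representations leak information beyond their task, a concern studied for functional encryption by Ryffel et al. [6]. Bounds such as [7, 8] go in the other direction and limit reconstruction from noisy outputs. We know of no earlier reconstruction attack on arbitrary releases in the targeting setting.

Reconstruction in the style of Dinur and Nissim [9] uses known queries that span the data space. Our attacker knows no coefficient vector and can form genuine queries only in a three-dimensional subspace. Probing a hidden linear map with Gaussian inputs appears in [10], recovering a model from gradients in [11], and undoing a linear encoding with known records in [12]. We also use Stein's identity [13] and online gradient descent [14]. The new step is to combine these with averaging over a two-dimensional sphere.

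Our release borrows the idea of jamming the null space of the intended receiver from Goel and Negi [15]. It lets the receiver open only selected input keys, as one-time programs do [16], and it uses additive masks in the manner of [17]. Secure computation over noisy channels is studied in [18, 19].

The curve $H_\epsilon$ is due to Balle and Wang [20]. High-dimensional optimality of Gaussian noise among *additive* mechanisms was studied by Dong, Su and Zhang [21], and proved for small $\delta$ by Wei, Bienstock and Polychroniadou [22]. Theorem 3 rests on the same central limit phenomenon, but covers all releases and a much weaker adversary.

### Linearization attack

The attack first replaces the release by a vector $\hat J_j\in\mathbb R^m$ for each individual, such that $X_I^{\mathsf T}\hat J_j$ approximates $X_j$. It does not know $X_I$, so it learns a substitute from the known records.

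**Algorithm 1.** The inputs are a matrix $Y\in\mathbb R^{m\times3}$ of survey variables, the rows of individuals $j_1,\dots,j_N$ drawn independently and uniformly from $O$, and $\eta\in(0,1]$. The loss $\ell$ and step size $\gamma$ are specified in Supplementary Note 1.

1. Set $a=(1+\eta)^{-1/(d+2)}$, $\tau=\sigma\sqrt{1-a^2}$ and $q=\lceil2(1+\sigma^{-2})m(d+2)/\eta^3\rceil$. Clip all outputs of $F$ to $[-\eta^{-1/2},\eta^{-1/2}]$.
2. Draw independent uniform unit vectors $c_1,\dots,c_q\in\mathbb R^3$ and standard Gaussian vectors $g_1,\dots,g_q\in\mathbb R^m$. With $q$ calls to $F$, compute
$$\hat J_j=\frac1{q\tau}\sum_{s=1}^qF_j(aYc_s+\tau g_s)\,g_s\qquad(j\in O).$$
3. Start from $M_1=0\in\mathbb R^{d\times m}$. For $s\le N$, set $M_{s+1}=M_s-\gamma D_s$, where $D_s$ is a subgradient of $M\mapsto\ell(M\hat J_{j_s},X_{j_s})$ at $M_s$. Let $\bar M=N^{-1}\sum_{s\le N}M_s$.
4. Return $\bar M\hat J_j$, projected onto the unit ball if $F$ outputs scores, or scaled to unit length if $F$ outputs decisions.

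Here and below, scaling the zero vector to unit length gives a fixed unit vector.

### Rank-two release

The construction works in a more general model. Let $W_i$ be everything that the official knows about surveyed individual $i$, including the label $y_i$. Assume that the pairs $(X_i,W_i)$, $i\in I$, are independent and identically distributed, with $\mathbb Ey_i^2<\infty$. The rows in $O$ are arbitrary and fixed. The release delivers the scores $\langle\mu,X_j\rangle$, where $\mu=\mathbb E[y_iX_i]$. For whitened features, these are proportional to the least-squares predictions.

**Definition 4.** The survey has *rank at most two* if some subspace $S$ of dimension at most two contains $\mathbb E[X_i\mid W_i]$ almost surely.

For example, this holds for every mean-zero population if $W_i$ takes at most three values. The operator knows neither $S$ nor $\mu$.

Let $d\ge3$, let $1/\alpha\ge2$ be an integer, and let $\lambda$ be the seed length of a pseudorandom generator. Set

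$$L=d/\alpha,\qquad\kappa=2^{-14}L^{-8},\qquad\Gamma=\kappa\mathbb Z\cap[-L,L],\qquad\mathcal K=\Gamma\times\{3,\dots,d\}\times\Gamma,$$

$$h=\lceil\log_2(2|\mathcal K|\lambda/\alpha)\rceil,\qquad\omega=\frac{\alpha}{12L},\qquad\zeta=\frac{\kappa}{8L^3}.$$

We call the elements of $\mathcal K$ *locks*. Reserve $m_1=d+|\mathcal K|\lambda h$ disjoint blocks of surveyed individuals, each of size $m_2=\lceil m_1/(\alpha\omega^2\zeta^2)\rceil$.

To *send* a vector $v$ with $\|v\|\le3L$, the operator takes an unused block. For each member $i$ it publishes an independent sign $s_i$ with mean $\omega\langle v,X_i\rangle$. The official's *reading* of the block is $(\omega m_2)^{-1}\sum_iy_is_i$, which estimates $\langle v,\mu\rangle$.

**Algorithm 2.** The operator performs Steps 1–4 and the official performs Steps 5–7.

1. Apply one uniformly random orthogonal matrix to all rows. From now on, rows, $\mu$ and $S$ are expressed in the new coordinates. Send the basis vectors $\mathbf e_1,\dots,\mathbf e_d$.
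2. For each lock $(p,t,z)$, draw a uniform key in $\{\pm1\}^\lambda$. Split each key bit into $h$ signs, uniform subject to having that bit as their product. For each such share $\beta$, draw fresh independent $g_1,g_2$ uniformly from $[-1,1]$ and send
$$v=4\kappa\beta\,\mathbf e_1+g_1(\mathbf e_2-p\,\mathbf e_1)+g_2(\mathbf e_t-z\,\mathbf e_1).\tag{2}$$
3. Independently for each $p\in\Gamma$ and $j\in O$, draw real masks $r_{p,3,j},\dots,r_{p,d,j}$ modulo $4L^2$, uniform subject to having sum $X_{j1}+pX_{j2}$.
4. For each lock and each $j\in O$, form the *payload*
$$zX_{jt}+r_{p,t,j}+\nu_{p,t,z,j}\pmod{4L^2},$$
with independent $\nu_{p,t,z,j}\sim\mathcal N(0,L^{-2})$. Round it to the nearest multiple of $1/L$. Publish the binary encoding of the lock's $n$ payloads, XORed with the generator's output on its key.
5. Let $\hat\mu$ be the vector of readings from Step 1. If $\hat\mu_1=0$, predict zero. Otherwise set $z_1=1$, and for $t\ge2$ let $z_t$ be a point of $\Gamma$ nearest to $\hat\mu_t/\hat\mu_1$.
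6. For each lock $(z_2,t,z_t)$ with $t\ge3$, estimate every share by the sign of its reading divided by $\hat\mu_1$. Multiply the shares to obtain the key, and decrypt.
7. Add the $d-2$ decrypted payloads for $j$, reduce to $[-2L^2,2L^2)$, multiply by $\hat\mu_1$, and clip to $[-\|\hat\mu\|,\|\hat\mu\|]$. This is $F_j(y)$.

Each value of $p$ lets the official open locks near a single point of $S$. Up to powers of $L$, there are $1/\kappa$ values of $p$, and each leaks information of order $\kappa^2$ about directions outside $S$. The total therefore vanishes with $\kappa$.

### Distinguishing protection

The following game weakens TDP for a spherical population. Draw three survey variables and $N<n$ known individuals as in Algorithm 1. Draw a target $j$ uniformly from the rest of $O$. Let $x=X_j$, and let $x'$ be a uniform unit vector at distance $B$ from $x$. In world 0 the release is computed from $X$. In world 1 it is computed with $x'$ in place of $x$. The attacker receives the survey variables, the known rows, $j$ and $(x,x')$, and may call $F$.

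**Definition 5.** A sequence of releases, indexed by $d$, is *weakly $(B,\epsilon,\delta)$-private* if every attacker making polynomially many calls and arithmetic operations satisfies
$$\mathbb P_0(\text{accept})\le e^\epsilon\,\mathbb P_1(\text{accept})+\delta+o(1).$$

TDP implies weak privacy, by conditioning on the rows and on the attacker's other inputs.

## References

1. N. Kohli and J. E. Blumenstock. Enabling humanitarian applications with targeted differential privacy. arXiv:2408.13424, 2024.
2. E. Aiken, S. Bellue, D. Karlan, C. Udry and J. E. Blumenstock. Machine learning and phone data can improve targeting of humanitarian aid. *Nature*, 2022.
3. B. Jacobsen and N. Kohli. Privacy, prediction, and allocation. arXiv:2604.15596, 2026.
4. N. Carlini et al. Is private learning possible with instance encoding? arXiv:2011.05315, 2020.
5. T. Stadler et al. The fundamental limits of least-privilege learning. arXiv:2402.12235, 2024.
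6. T. Ryffel, E. Dufour-Sans, R. Gay, F. Bach and D. Pointcheval. Partially encrypted machine learning using functional encryption. arXiv:1905.10214, 2019.
7. K. Maeng et al. Bounding the invertibility of privacy-preserving instance encoding using Fisher information. arXiv:2305.04146, 2023.
8. M. Cairney-Leeming, S. Bombari and M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
9. I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
10. M. Hardt and D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.
11. S. Milli, L. Schmidt, A. Dragan and M. Hardt. Model reconstruction from model explanations. arXiv:1807.05185, 2018.
12. K. Liu, C. Giannella and H. Kargupta. An attacker's view of distance preserving maps for privacy preserving data mining. *PKDD*, 2006.
13. C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
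14. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
15. S. Goel and R. Negi. Guaranteeing secrecy using artificial noise. *IEEE Transactions on Wireless Communications*, 2008.
16. S. Goldwasser, Y. Kalai and G. Rothblum. One-time programs. *CRYPTO*, 2008.
17. U. Feige, J. Kilian and M. Naor. A minimal model for secure computation. *STOC*, 1994.
18. S. Garg, Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography with one-way communication. *CRYPTO*, 2015.
19. J. Ravi, B. K. Dey and E. Viterbo. Oblivious transfer over wireless channels. *IEEE Transactions on Communications*, 2016.
20. B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
21. J. Dong, W. Su and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.
22. Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
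23. R. O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.
24. J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

# Supplemental Information

## 1 Supplementary Note: Reconstruction from Three Variables

### 1.1 Averaging gradients over a sphere

We use Archimedes' theorem: the inner product of a uniform unit vector in $\mathbb R^3$ with a fixed unit vector is uniform on $[-1,1]$.

**Lemma 1.** *Let $G$ be a $D\times3$ standard Gaussian matrix, $U$ a standard Gaussian vector in $\mathbb R^D$, and $c$ a uniform unit vector in $\mathbb R^3$. Let $(f_c)$ be a measurable family of $C^1$ functions on $\mathbb R^D$ with uniformly bounded gradients. Then*
$$\mathbb E_G\big\|\mathbb E_c\nabla f_c(Gc)\big\|^2\le\mathbb E_c\mathbb E_U f_c(U)^2 .$$

*Proof.* Let $f_{c,l}$ be the degree-$l$ Hermite component of $f_c$. Its partial derivatives have Hermite degree $l-1$, and $\mathbb E\langle\nabla f_{c,l},\nabla f_{c',l}\rangle=l\langle f_{c,l},f_{c',l}\rangle_{L^2}$. For Gaussian vectors with correlation $r$, components of different degrees are orthogonal, and inner products in degree $l-1$ are multiplied by $r^{l-1}$ [23].

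The vectors $Gc$ and $Gc'$ have correlation $r=\langle c,c'\rangle$. Therefore
$$\mathbb E_G\langle\nabla f_c(Gc),\nabla f_{c'}(Gc')\rangle=\sum_{l\ge1}l\,r^{l-1}\langle f_{c,l},f_{c',l}\rangle_{L^2}\le\sum_{l\ge1}l|r|^{l-1}\,\frac{\|f_{c,l}\|_{L^2}^2+\|f_{c',l}\|_{L^2}^2}2 .$$
Average over independent $c$ and $c'$. The left side becomes the quantity to be bounded. Given either vector, $|r|$ is uniform on $[0,1]$, so $l|r|^{l-1}$ has conditional mean 1. The right side becomes $\mathbb E_c\sum_{l\ge1}\|f_{c,l}\|_{L^2}^2\le\mathbb E_c\|f_c\|_{L^2}^2$. ∎

With two columns, the mean of $l|r|^{l-1}$ would grow like $\sqrt l$.

### 1.2 Linearizing a release

Write $Y=X_I\Theta+\sigma\Xi$, where $\Theta$ and $\Xi$ have three columns. Let $R_j=\|\Theta^{\mathsf T}X_j\|$.

**Proposition 1.** *Suppose $|F_j|\le\eta^{-1/2}$. Let $\psi:\mathbb R\to\mathbb R$ be $C^1$ with bounded derivative, and put*
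$$\rho_j=\frac{\psi(aR_j)-\psi(-aR_j)}{2aR_j},$$
*with $\rho_j=\psi'(0)$ if $R_j=0$. Then, for a survey variable $y=X_I\theta+\sigma\xi$,*
$$\mathbb E\Big[\|X_I^{\mathsf T}\hat J_j-\rho_jX_j\|^2+\sigma^2\|\hat J_j\|^2\Big]\le(1+\eta)\,\mathbb E\big(F_j(y)-\psi(\langle\theta,X_j\rangle)\big)^2+\eta.\tag{3}$$

*Proof.* It suffices to prove (3) conditionally on $(X,Z)$. Denote the expectation on its right side by $\mathcal E_j$.

Let $\bar F(u)=\mathbb EF_j(u+\tau g)$, averaging over a standard Gaussian $g$ and the coins of $F$. This function is smooth. By Stein's identity, its gradient is $\tau^{-1}\mathbb E[F_j(u+\tau g)g]$, which is bounded. Given $(\Theta,\Xi)$, the mean of $\hat J_j$ is thus $J=\mathbb E_c\nabla\bar F(aYc)$. Define
$$f(\theta,\xi)=\bar F\big(a(X_I\theta+\sigma\xi)\big)-\psi(a\langle\theta,X_j\rangle).$$

We first bound $\mathbb Ef^2$. We have $a(X_I\theta+\sigma\xi)+\tau g=X_I(a\theta)+\sigma\xi'$, where $\xi'=a\xi+\sqrt{1-a^2}\,g$ is standard Gaussian and independent of $\theta$. The density of $a\theta$ is at most $a^{-d}$ times that of $\theta$. Jensen's inequality now gives $\mathbb Ef^2\le a^{-d}\mathcal E_j$.

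Next, stack $\Theta$ above $\Xi$ to form $G$. Archimedes' theorem gives $\mathbb E_c\psi'(a\langle\Theta c,X_j\rangle)=\rho_j$, and so
$$\mathbb E_c\nabla f(Gc)=a\,\big(X_I^{\mathsf T}J-\rho_jX_j,\ \sigma J\big).$$
Lemma 1, with $f_c=f$, yields
$$\mathbb E\big[\|X_I^{\mathsf T}J-\rho_jX_j\|^2+\sigma^2\|J\|^2\big]\le a^{-d-2}\mathcal E_j=(1+\eta)\mathcal E_j .$$

Replacing $J$ by $\hat J_j$ adds the variance of an average of $q$ conditionally independent terms. This is at most
$$\frac{\mathbb E\big[\|X_I^{\mathsf T}g\|^2+\sigma^2\|g\|^2\big]}{\eta q\tau^2}\le\frac{(1+\sigma^2)m}{\eta q\tau^2}.$$
Since $1-a^2\ge\eta/(2(d+2))$, the choice of $q$ makes this at most $\eta$. ∎

### 1.3 Decoding with known records

The next lemma is the standard analysis of gradient descent [14]. Put $\mathcal L(M)=n^{-1}\sum_{j\in O}\ell(M\hat J_j,X_j)$.

**Lemma 2.** *Suppose $\ell$ is convex and $K_1$-Lipschitz in its first argument, and $n^{-1}\sum_j\mathbb E\|\hat J_j\|^2\le K_2^2$. With $\gamma=\sqrt{m/N}/(K_1K_2)$,*
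$$\mathbb E\mathcal L(\bar M)\le\mathbb E\mathcal L(X_I^{\mathsf T})+K_1K_2\sqrt{m/N}.$$

*Proof.* Let $M^*=X_I^{\mathsf T}$, so that $\|M^*\|_F^2\le m$. Expanding the update gives
$$2\gamma\langle D_s,M_s-M^*\rangle=\|M_s-M^*\|_F^2-\|M_{s+1}-M^*\|_F^2+\gamma^2\|D_s\|_F^2 .$$
The index $j_s$ is uniform and independent of $X$, $\hat J$ and $M_s$. Hence $\mathbb E\|D_s\|_F^2\le K_1^2K_2^2$, and by convexity the left side has mean at least $2\gamma\,\mathbb E[\mathcal L(M_s)-\mathcal L(M^*)]$. Sum over $s$ and apply convexity to $\bar M$. The excess loss is at most $m/(2\gamma N)+\gamma K_1^2K_2^2/2$, which equals the stated bound. ∎

Let $\chi_3$ denote the norm of a standard Gaussian vector in $\mathbb R^3$.

**Theorem 1.** *Let $X$ be any fixed or random dataset with rows in the unit ball. Run Algorithm 1 on any release, using three survey variables as in Definition 2.*

*(a) Suppose the targeting error is at most $\mathcal E\le1$ and $N\ge80m/(\sigma^2\eta^2)$. Then the reconstruction error is at most $\mathcal E+5\eta$.*

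*(b) Suppose instead that the rows are unit vectors and $F_j\in\{\pm1\}$. Suppose that, for some cutoff $t$, the decision $F_j(y)$ differs from $\operatorname{sign}(\langle\theta,X_j\rangle-t)$ with probability at most $\eta$ on average over $j$. If $N\ge m/\sigma^2$, then*
$$\frac1n\sum_{j\in O}\mathbb E\|\hat X_j-X_j\|\le28\sqrt{\eta\ln(3/\eta)}+2\,\mathbb P(\chi_3\le|t|).$$

For $N<n$, averaging only over unknown records multiplies these bounds by at most $n/(n-N)$. The last term in (b) vanishes at the median cutoff. It is about $0.08$ at the 29th percentile, the cutoff used in Togo.

*Proof.* (a) Let $s=\langle\theta,X_j\rangle$. Clipping increases the squared prediction error by at most $(|s|-\eta^{-1/2})_+^2\le\eta s^4/16$, which has mean below $\eta$. Apply Proposition 1 with $\psi$ the identity, so that $\rho_j=1$. Averaged over $j$, the left side of (3) is at most
$$(1+\eta)(\mathcal E+\eta)+\eta\le\mathcal E+4\eta\le5 .$$

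Let $\Pi$ be projection onto the unit ball, and use the loss
$$\ell(u,x)=\|u-x\|^2-\|u-\Pi u\|^2=\max_{\|w\|\le1}\big(2\langle u,w\rangle-\|w\|^2\big)-2\langle u,x\rangle+\|x\|^2 .$$
It is convex in $u$, and its gradient $2(\Pi u-x)$ has norm at most 4. Because $x$ lies in the ball,
$$\|\Pi u-x\|^2\le\ell(u,x)\le\|u-x\|^2.$$
Lemma 2 with $K_1=4$ and $K_2=\sqrt5/\sigma$ bounds the reconstruction error by $\mathcal E+4\eta+\sqrt{80m/(\sigma^2N)}\le\mathcal E+5\eta$.

(b) Clipping has no effect here. Apply Proposition 1 with $\psi(u)=\tanh(s(u-t))$ and let $s\to\infty$. Use Fatou's lemma on the left and bounded convergence on the right. Then (3) holds with $\rho_j=\mathbf 1\{aR_j>|t|\}/(aR_j)$, and its right side averages to at most $4\eta(1+\eta)+\eta\le9\eta$.

Put $\Lambda=2\sqrt{\ln(3/\eta)}$. Each $R_j$ is distributed as $\chi_3$. Comparing densities, and using $\mathbb Ee^{\chi_3^2/4}=2^{3/2}$, we get
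$$\mathbb P(\rho_j<1/\Lambda)\le\mathbb P(a\chi_3\le|t|)+\mathbb P(\chi_3>\Lambda)\le a^{-3}\,\mathbb P(\chi_3\le|t|)+\eta\le\mathbb P(\chi_3\le|t|)+2\eta .$$

Let $\ell(u,x)$ be the distance from $u$ to the ray $\{sx:s\ge1/\Lambda\}$. It is convex and 1-Lipschitz, and $\ell(\rho_jX_j,X_j)\le\Lambda^{-1}\mathbf 1\{\rho_j<1/\Lambda\}$. Lemma 2 with $K_1=1$ and $K_2=3\sqrt\eta/\sigma$ gives
$$\mathbb E\mathcal L(\bar M)\le6\sqrt\eta+\Lambda^{-1}\big(\mathbb P(\chi_3\le|t|)+2\eta\big).$$
For every $s>0$, the unit vector in the direction of $u$ lies within $2\|u-sx\|/s$ of $x$. Its distance from $x$ is therefore at most $2\Lambda\ell(u,x)$. Multiplying the last display by $2\Lambda$ proves the claim. ∎

Lemma 1 allows $f_c$ to depend on $c$. This lets the attack accommodate arbitrary residuals, provided the release tolerates them.

**Proposition 2.** *Let $Y=X_I\Theta+\Xi$, where $\Xi$ is any $m\times3$ matrix and $\Theta$ is standard Gaussian and independent of $(X,Z,\Xi)$. Fix $\tau>0$. Suppose the targeting error on labels $X_I\theta+\Xi c+\tau g$, averaged over independent uniform $c$ and Gaussian $g$, is at most $\mathcal E$. Run Algorithm 1 with this $\tau$, with $a=1$, $q\ge m(1+\tau^{-2})/\eta^2$ and $N\ge32m/(\tau^2\eta^3)$. Then the reconstruction error is at most $\mathcal E+3\eta$.*

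*Proof.* Clipping costs $\eta$ as before. Apply Lemma 1 with $G=\Theta$ and $f_c(\theta)=\bar F(X_I\theta+\Xi c)-\langle\theta,X_j\rangle$. It bounds the average of $\mathbb E\|X_I^{\mathsf T}J-X_j\|^2$ by $\mathcal E+\eta$. Sampling adds at most $m/(\eta q\tau^2)\le\eta$. Stein's identity gives $\|J\|^2\le1/(\eta\tau^2)$, so $\mathbb E\|\hat J_j\|^2\le2/(\eta\tau^2)$ because $q\ge m$. Lemma 2, with the loss from Theorem 1(a), adds at most $\eta$. ∎

## 2 Supplementary Note: Protection against Two Variables

Throughout this note, $m\ge m_1m_2$. This bound is polynomial in $d$, $1/\alpha$ and $\lambda$, and does not depend on $n$. Every vector sent by Algorithm 2 has norm at most $4\kappa+2\sqrt{1+L^2}\le3L$.

### 2.1 Accuracy

**Proposition 3.** *There is an absolute constant $C$ such that Algorithm 2 satisfies $\mathbb E(F_j(y)-\langle\mu,X_j\rangle)^2\le C\alpha\,\mathbb Ey_i^2$ for every $j\in O$.*

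*Proof.* Multiplying $y$ by a positive number multiplies $F$ and $\mu$ by that number. We may therefore assume $\mathbb Ey_i^2=1$, so that $\|\mu\|\le1$.

Given the rotation and the vector $v$ sent, a reading has mean $\langle v,\mu\rangle$ and variance at most $1/(\omega^2m_2)$. Hence $\mathbb E\|\hat\mu-\mu\|^2\le\alpha$. Because of clipping, the prediction error never exceeds $2\|\mu\|+\|\hat\mu-\mu\|$. This proves the claim when $\|\mu\|\le\sqrt\alpha$. It also shows that any event of probability $O(\alpha)$ contributes $O(\alpha)$ to the mean squared error.

Assume now that $\|\mu\|>\sqrt\alpha$, and let $w=\mu/\mu_1$. Under the random rotation, each $w_t$ with $t\ge2$ is standard Cauchy. Thus $\max_t|w_t|\le L$, except with probability $d/L=\alpha$. By Chebyshev's inequality, all $m_1$ readings are within $\zeta$ of their means, except with probability $\alpha$. Assume both events.

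Then $|\mu_1|\ge\|\mu\|/(L\sqrt d)\ge L^{-3/2}$, and
$$\Big|\frac{\hat\mu_t}{\hat\mu_1}-w_t\Big|\le\frac{(1+L)\zeta}{|\hat\mu_1|}\le4L^{5/2}\zeta\le\frac\kappa2 .$$
It follows that $|z_t-w_t|\le\kappa$. For a share of the lock $(z_2,t,z_t)$, equation (2) gives
$$\langle v,\mu\rangle/\mu_1=4\kappa\beta+g_1(w_2-z_2)+g_2(w_t-z_t).$$
This has sign $\beta$ and magnitude at least $2\kappa$. Since $\zeta<2\kappa|\mu_1|$, all the required keys are recovered.

Write $\mathbf z=(z_1,\dots,z_d)$. Modulo $4L^2$, the decrypted payloads sum to $\langle\mathbf z,X_j\rangle+\Delta$. Here $\Delta$ is a Gaussian of variance at most $\alpha^2$ plus a rounding error of at most $\alpha/2$, because the choice of locks is independent of the payload noise. Except with probability $\alpha$, we have $|\Delta|\le2\sqrt\alpha$, and then the reduction in Step 7 causes no wraparound.

Finally, $\|\hat\mu_1\mathbf z-\mu\|\le\sqrt d(\kappa+L\zeta)\le\alpha$ and $|\hat\mu_1|\le2$. The error before clipping is therefore at most $5\sqrt\alpha$. Clipping adds at most $\|\hat\mu-\mu\|$. ∎

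### 2.2 Privacy

Suppose that, after the rotation, $S$ has a basis
$$u=(1,0,u_3,\dots,u_d),\qquad u'=(0,1,u'_3,\dots,u'_d),\qquad\max_t|u'_t|\le L.\tag{4}$$
Put $z^*_{p,t}=u_t+pu'_t$. Call the lock $(p,t,z)$ *far* if $|z-z^*_{p,t}|\ge16L\kappa$, and *near* otherwise.

**Lemma 3.** *Condition on $(W_i)_{i\in I}$ and on a rotation satisfying (4). Changing one key bit of a far lock changes the joint law of its $h$ blocks by at most $2^{-h}$ in total variation.*

*Proof.* Given the vectors sent, the published signs are independent, with means $\omega\langle v,\mathbb E[X_i\mid W_i]\rangle$. These conditional expectations lie in $S$. The law of a block therefore depends on $v$ only through
$$\langle v,u+pu'\rangle=4\kappa\beta+g_2(z^*_{p,t}-z)\qquad\text{and}\qquad\langle v,u'\rangle=g_1+u'_tg_2 .$$
Both numbers are unchanged if $\beta$ goes from $+1$ to $-1$ while $(g_1,g_2)$ is translated by $(-u'_ts,\,s)$, where $s=8\kappa/(z^*_{p,t}-z)$. This translation changes the uniform law on $[-1,1]^2$ by at most $(1+L)|s|/2\le1/2$ in total variation.

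Hence the two laws $P_i^+$ and $P_i^-$ of the $i$th block satisfy $\|P_i^+-P_i^-\|_1\le1$. The joint laws under the two values of the key bit differ by $2^{1-h}\bigotimes_{i\le h}(P_i^+-P_i^-)$. This signed measure has $L^1$ norm at most $2^{1-h}$. ∎

Let $\mathrm{Adv}(T)$ be the largest advantage with which a circuit of size $T$ distinguishes the generator's output from uniform bits. Negations do not count toward size.

**Theorem 2.** *Let $d\ge3$ and $m\ge m_1m_2$. Algorithm 2 runs in polynomial time, has the accuracy stated in Proposition 3, and has the following properties.*

*(a) It is $\alpha$-differentially private with respect to each surveyed row.*

*(b) Suppose the survey has rank at most two, with subspace $S$. Let $j\in O$, and let $x,x'$ lie in the unit ball with $x-x'\perp S$. Consider a circuit of size $T$ that reads $Z$. The circuit may depend arbitrarily on $(W_i)_{i\in I}$, on $x$ and $x'$, and on the other rows in $O$. Its acceptance probabilities under $X_j=x$ and $X_j=x'$, taken over the survey and the operator's coins, differ by at most*
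$$3\alpha+2|\mathcal K|\,\mathrm{Adv}(T).$$

*Proof.* The running time is clear from the parameters. A surveyed row affects at most one published sign, whose mean lies in $[-\alpha/4,\alpha/4]$. Since $(1+\alpha/4)/(1-\alpha/4)\le e^\alpha$, this proves (a).

For (b), enlarge $S$ to a two-dimensional subspace orthogonal to $x-x'$. After the rotation, $S$ is distributed as the column span of a $d\times2$ Gaussian matrix. Multiply that matrix by a unit vector orthogonal to its first row. The result is a vector in $S$ with first entry zero and independent standard Gaussian entries elsewhere. Each $u'_t$ is therefore standard Cauchy, and (4) fails with probability at most $d/L=\alpha$.

Condition on $(W_i)$ and on a rotation satisfying (4). We make two changes in each of the two experiments.

First, for every far lock, send the all-ones key in Step 2, while still encrypting with the true key. The blocks are conditionally independent given the shares. By Lemma 3, this changes the law of $Z$ by at most $|\mathcal K|\lambda2^{-h}\le\alpha/2$.

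Second, replace the ciphertext of each far lock by uniform bits, one lock at a time. Its key now appears only as the seed of the generator. Fixing all other randomness shows that each replacement changes the acceptance probability by at most $\mathrm{Adv}(T)$.

After these changes, $X_j$ affects $Z$ only through its own payloads at near locks. Before rounding, these are
$$\big[z^*_{p,t}X_{jt}+r_{p,t,j}\big]+\big[(z-z^*_{p,t})X_{jt}+\nu_{p,t,z,j}\big].$$
For each $p$, the first brackets are uniform modulo $4L^2$ subject to having sum $\langle u+pu',X_j\rangle$. They are independent across $p$ and independent of the second brackets. Since $u+pu'\in S$, they have the same joint law under $x$ and $x'$.

The second brackets form a Gaussian vector with independent entries of variance $L^{-2}$. For each $(p,t)$ there are at most $33L$ near values of $z$, and $|\Gamma|\le3L/\kappa$. The squared distance between the two mean vectors is therefore at most
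$$\frac{3L}\kappa\cdot33L\cdot(16L\kappa)^2\cdot\|x-x'\|^2\le(320L^2)^2\kappa .$$
The two Gaussian laws differ in total variation by at most $320L^3\sqrt{\kappa/(2\pi)}\le1/L\le\alpha$.

The total is $\alpha+2\big(\alpha/2+|\mathcal K|\mathrm{Adv}(T)\big)+\alpha$, as claimed. ∎

### 2.3 Sharpness of the threshold

If one-way functions secure against polynomial-size circuits exist, then for every polynomial output length there is a polynomial-time generator with $\mathrm{Adv}(T)$ negligible in $\lambda$ for all polynomial $T$ [24].

**Corollary 1.** *Assume such one-way functions exist. Fix $\sigma>0$ and $k\in\{1,2\}$, and let $d\ge3$, $n$ and $1/\eta$ be polynomially bounded in $\lambda$. For a spherical population and a suitable $m=\mathrm{poly}(d,1/\eta,\lambda)$, there is a polynomial-time release with targeting error at most $\eta$ and the following property. For $j\in O$, give a polynomial-size attacker $Z$, the $k$ survey variables, their coefficient vectors, and all rows in $O\setminus\{j\}$. Then, for all large $\lambda$,*
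$$\mathbb E\|\hat X_j-X_j\|^2\ge1-k/d-\eta .$$

*Proof.* Condition on the coefficient vectors, and let $S$ be their span. Let $W_i$ consist of the $k$ answers of individual $i$. The reflection that fixes $S$ and negates $S^\perp$ preserves the law of $X_i$ given $W_i$. Hence $\mathbb E[X_i\mid W_i]\in S$.

A variable with coefficients $\theta$ has $\mu=\theta/d$. Multiply the output of Algorithm 2 by $d$. By Proposition 3, averaged over $\theta$, the targeting error is at most $Cd^2(1+\sigma^2)\alpha$. Choose $\alpha\le\eta/7$ so that this is at most $\eta$.

Let $x_\perp$ be the component of $x=X_j$ orthogonal to $S$, and let $x'=x-2x_\perp$. Projecting $\hat X_j$ onto the unit ball can only reduce its error, so assume $\|\hat X_j\|\le1$. Apply Theorem 2(b) to the test that accepts with probability $(1+\langle\hat X_j,x_\perp\rangle)/2$, computed to negligible precision. This gives
$$\mathbb E[\langle\hat X_j,x_\perp\rangle\mid X_j=x]+\mathbb E[\langle\hat X_j,x'_\perp\rangle\mid X_j=x']\le6\alpha+\mathrm{negl}(\lambda).$$
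The vectors $x$ and $x'$ have the same distribution. Averaging, we obtain $2\,\mathbb E\langle\hat X_j,x_\perp\rangle\le\eta$ for large $\lambda$. Therefore
$$\mathbb E\|\hat X_j-X_j\|^2\ge\mathbb E\|x_\perp\|^2-2\,\mathbb E\langle\hat X_j,x_\perp\rangle\ge1-k/d-\eta.\qquad∎$$

## 3 Supplementary Note: The Exact Tradeoff

We use the following result [20]. If two Gaussian laws $P,P'$ with identity covariance have means at distance at most $u$, then $P(E)\le e^\epsilon P'(E)+H_\epsilon(u)$ for every event $E$. The function $H_\epsilon$ is increasing and continuous on $[0,\infty]$. In particular, the minimum in (1) is attained, by compactness.

**Theorem 3.** *Consider a spherical population. Fix $\sigma,b,\epsilon>0$ and $\delta\in[0,1)$, and let $B=b/\sqrt d$.*

*(a) For every $d$, $m$ and $n$, some $(B,\epsilon,\delta)$-TDP release has targeting error at most $\mathcal E^*+(1+\sigma^2)d/m$.*

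*(b) Suppose $d\to\infty$ and $n/m\to\infty$. Every weakly $(B,\epsilon,\delta)$-private sequence of releases has targeting error at least $\mathcal E^*-o(1)$. In particular, this holds under TDP.*

*Proof.* (a) Let the $V_i$ be independent copies of a minimizer in (1), and let the $G_i$ be independent standard Gaussian vectors. For every individual, release
$$\tilde X_i=\frac{V_i}{1+V_i^2}\Big(V_iX_i+\frac{G_i}{\sqrt d}\Big),$$
with $\tilde X_i=X_i$ if $V_i=\infty$. Given $V_i$, moving $X_i$ by at most $B$ shifts the mean by at most $bV_i$ standard deviations. Averaging the Gaussian bound over $V_i$ proves TDP.

Put $\rho=1-\mathcal E^*$. If $\rho=0$, predict zero. Otherwise, direct computation gives
$$\mathbb E\|\tilde X_i-X_i\|^2=\mathcal E^*,\qquad\mathbb E\tilde X_iX_i^{\mathsf T}=\mathbb E\tilde X_i\tilde X_i^{\mathsf T}=(\rho/d)\,\mathrm{Id}.$$
Thus $\hat\theta=\frac d{\rho m}\sum_{i\in I}y_i\tilde X_i$ is unbiased given $\theta$, and $\mathbb E\|\hat\theta-\theta\|^2\le d^2(1+\sigma^2)/(\rho m)$. The prediction $\langle\hat\theta,\tilde X_j\rangle$ has error $\mathcal E^*+(\rho/d)\,\mathbb E\|\hat\theta-\theta\|^2$, which is at most the stated bound.

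(b) Pass to a subsequence along which the targeting error tends to its lower limit $\mathcal E$. Since $\mathcal E^*\le1$, we may assume $\mathcal E<1$. Fix $\eta\in(0,1]$.

In the game of Definition 5, run Algorithm 1 with $N=\lceil80m/(\sigma^2\eta^2)\rceil=o(n)$, without looking at $(x,x')$. Let $v$ be $\hat X_j$ scaled to unit length. Accept if
$$T=\frac{\bar r}{1-\bar r^2}\;d\,\langle v,x-x'\rangle>\epsilon,\qquad\text{where }\bar r=\tfrac12\langle v,x+x'\rangle .$$
The pair $(x,x')$ is exchangeable, so world 1 is world 0 with the pair swapped. Swapping the pair negates $T$. Weak privacy therefore gives
$$\mathbb P_0(T>\epsilon)-e^\epsilon\,\mathbb P_0(T<-\epsilon)\le\delta+o(1).\tag{5}$$

Work in world 0, and put $r_d=\langle v,x\rangle$. Since $\|\hat X_j-x\|^2\ge1-r_d^2$, Theorem 1(a) gives
$$\mathbb E(1-r_d^2)\le\mathcal E+5\eta+o(1).\tag{6}$$
Write $x'=(1-B^2/2)x+B\sqrt{1-B^2/4}\,w$. Given $(x,v)$, the vector $w$ is uniform among the unit vectors orthogonal to $x$. Consequently
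$$d\,\langle v,x-x'\rangle=\frac{b^2r_d}2-b\sqrt{1-B^2/4}\,\sqrt{1-r_d^2}\;g_d,$$
where $g_d$ is independent of $r_d$ and converges in law to a standard Gaussian $g$. Also, $|\bar r-r_d|\le B/2\to0$.

Pass to a further subsequence along which $r_d$ converges in law to some $r$, and set $V=|r|/\sqrt{1-r^2}\in[0,\infty]$. On the extended real line, $T$ converges in law to $(bV)^2/2+bVg$, with $g$ independent of $V$. When $|r|=1$ this limit is $+\infty$, because $\bar r\,d\langle v,x-x'\rangle\to b^2/2$ while $1-\bar r^2$ tends to zero from above.

The limit has no atom at $\pm\epsilon$. Hence (5) becomes $\mathbb EH_\epsilon(bV)\le\delta$, so $V$ is feasible in (1). By (6),
$$\mathcal E^*\le\mathbb E\frac1{1+V^2}=\mathbb E(1-r^2)\le\mathcal E+5\eta .$$
Letting $\eta\to0$ completes the proof. ∎
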